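# A Fractional Hybrid Proximal Extragradient Method and the Optimal High-Order Complexity of Cyclically Monotone Operators of a Given Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

After $k$ oracle calls, second-order methods reach a residual of order $k^{-7/2}$ for convex minimization and $k^{-5/2}$ for monotone inclusions. We determine the optimal rate along a scale of operator classes joining these two problems. The class of angle $\theta\in[0,\pi/2]$ is defined by a weakening of cyclic monotonicity. It contains the subdifferentials and the linear maps with numerical range in a sector of half-angle $\theta$, and it is closed under sums, inverses and linear changes of variables.

Suppose that the smooth part of the operator has an $L$-Lipschitz derivative of order $p-1\ge1$, and that a solution lies within a known distance $R$ of the initial point. We give a method that attains residual $O(LR^p k^{-(3p+1)/2+2\theta/\pi})$ with $k$ oracle calls, each followed by the exact solution of one regularized Taylor subproblem. In dimension at least $2k+2$, no deterministic method improves on this by more than a constant factor.

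We also treat the weaker assumption that the Jacobian is sectorial at each point and the nonsmooth part is a subdifferential. The monotone exponent is then improved whenever $\tan\theta<\pi/\ln p$, although our upper and lower bounds do not meet. In particular, the second-order rate $O(k^{-2.63})$ holds for 3-cyclically monotone maps with Lipschitz Jacobian.

**Key words:** complexity, proximal extragradient, cyclic monotonicity, sectorial operator, accelerated Newton method, tensor method, lower bound

## 1 Introduction

Convex programs, variational inequalities and many equilibrium problems ask for a zero of a maximal monotone operator $T$. The hybrid proximal extragradient (HPE) method of Solodov and Svaiter [22] finds one by proximal steps computed to a relative accuracy. Monteiro and Svaiter built two second-order methods on it. Their Newton proximal extragradient (NPE) method [16] applies to monotone operators. Their accelerated A-HPE framework and A-NPE method [17] require $T$ to be a subdifferential, and give the rate $k^{-7/2}$ in function value.

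Both lines of work have since reached optimal exponents. Suppose that the smooth part of $T$ has a Lipschitz derivative of order $p-1$, so that $p=2$ is the Newton case, and disregard logarithmic factors.

- For convex minimization the optimal rate is $k^{-(3p+1)/2}$ [3, 8, 10, 12]. The gradient norm can be reduced at the same rate [9].
- For monotone problems the optimal residual rate was recently found to be $k^{-(3p-1)/2}$ [11, 25, 26].

An objective function is thus worth one power of $k$. The analysis in [17] uses it through cyclic monotonicity, which an operator either has or lacks. This paper asks how much of the extra power survives when that property is weakened by degrees.

For linear systems, a standard measure of asymmetry is the half-angle $\theta$ of a sector containing the numerical range. Polynomial iterations exploit such information through conformal mapping [19], and the exterior of a sector gives rise to the exponent $2-2\theta/\pi$. Azizian et al. [5] use spectral shapes to accelerate first-order methods for games, with local guarantees in the nonlinear case. These arguments do not answer our question, since a second-order method solves a linear system with one oracle call.

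We call $T$ *cyclically monotone of angle $\theta$* if it satisfies the cyclic monotonicity inequality for those doubly stochastic matrices $P$ for which $I-P$ has half-angle at most $\pi/2-\theta$. Angle $0$ is cyclic monotonicity and angle $\pi/2$ is monotonicity. In between, the condition describes exactly the finite data that can be generated from subdifferentials and sectorial linear maps by the usual operator calculus (Proposition 2.4).

Our main result (Theorems 5.2 and 7.1) is that, for $p\geq 2$ and in sufficiently high dimension, the deterministic oracle complexity of finding $v\in T(y)$ with $\|v\|\le\varepsilon$ in this class is

$$\Theta\Big((LR^p/\varepsilon)^{1/s_\theta}\Big),\qquad s_\theta:=\frac{3p+1}{2}-\frac{2\theta}{\pi},\tag{1}$$

for large $LR^p/\varepsilon$. There is no logarithmic gap. For second-order methods the exponent is $7/2-2\theta/\pi$. To our knowledge, both bounds are new for every $0<\theta<\pi/2$.

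The lower bound also holds for two classical, more inclusive conditions: a $\theta$-sectorial Jacobian, and $m$-cyclic monotonicity with $\theta=\pi/m$. Under these conditions we prove an upper bound with a smaller exponent (Theorem 6.1). It still beats the monotone rate when $\tan\theta<\pi/\ln p$.

Several of our tools are borrowed.

- In place of an estimate sequence we use the multipliers of absolute stability theory [23, 24], the homotopy argument of [15], and exponential weights as in [13].
- The momentum coefficients are those of a discrete fractional integral [14].
- Starting each inner solve at a point predicted from the previous residual appears in recent work on monotone equations, for example [27].
- The recursion in Section 4 is a form of recursive regularization [2].

The new ingredients are a multiplier that controls the prediction errors without sacrificing momentum, a nonsymmetric version of the extension in [7], and the hard operator of Section 7.

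Section 2 introduces the operator classes. Section 3 states and analyzes the fractional HPE framework, and Section 4 implements it with Taylor models. Sections 5 and 6 apply it to operators of angle $\theta$ and to maps with sectorial Jacobian. Section 7 proves the lower bound, and Section 8 records what remains open.

## 2 Basic definitions and notation

Let $\mathbb E$ be a finite-dimensional real inner product space. We identify an operator $T:\mathbb E\rightrightarrows\mathbb E$ with its graph. Inner products of complex vectors are linear in the first argument.

A real linear map $A$ is *$\theta$-sectorial* if, for every complex vector $\xi$, the number $\langle A\xi,\xi\rangle$ is zero or has argument in $[-\theta,\theta]$. Let $A_s$ and $A_a$ be the symmetric and skew parts of $A$. For $0<\theta<\pi/2$ the condition reads $A_s\pm i\cot\theta\,A_a\succeq0$, or equivalently

$$\langle Au,u\rangle+\langle Aw,w\rangle+\cot\theta\,\big(\langle Au,w\rangle-\langle Aw,u\rangle\big)\ge0\qquad\forall u,w\in\mathbb E.\tag{2}$$

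**Definition 2.1.** Let $\theta\in[0,\pi/2]$. An operator $T$ is *cyclically monotone of angle $\theta$*, or briefly *has angle $\theta$*, if

$$\sum_i\Big\langle v_i,\;y_i-\sum_jP_{ij}y_j\Big\rangle\ge0\tag{3}$$

for every finite family $(y_i,v_i)\in T$ and every doubly stochastic matrix $P$ such that $I-P$ is $(\pi/2-\theta)$-sectorial.

Recall that $T$ is *$m$-cyclically monotone* if (3) holds for the cyclic shift of order $m$. We call a square matrix *dominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative.

**Lemma 2.2.** *Suppose that $T$ has angle $\theta$ and $(0,0)\in T$. Then $\sum_{i,j}Q_{ij}\langle v_i,y_j\rangle\ge0$ for all $(y_i,v_i)\in T$ and every dominant $(\pi/2-\theta)$-sectorial matrix $Q$.*

*Proof.* Border $Q$ by a row and a column of index $0$ so that all row and column sums vanish. The off-diagonal entries remain nonpositive. The quadratic form of the bordered matrix at $(\xi_0,\xi)$ equals that of $Q$ at $\xi-\xi_0\mathbf 1$. The bordered matrix is therefore a positive multiple of an admissible $I-P$. Apply (3) with $(y_0,v_0)=(0,0)$. □

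**Proposition 2.3.** *The following statements hold:*

*a) Angle $0$ is cyclic monotonicity, and angle $\pi/2$ is monotonicity. Angle $\theta$ implies every larger angle, and angle $\pi/m$ implies $m$-cyclic monotonicity.*

*b) Angle $\theta$ is preserved by translations of the graph, positive multiples, sums, averages of single-valued maps, inversion, and $T\mapsto C^*TC$ for linear $C$.*

*c) A $\theta$-sectorial linear map has angle $\theta$.*

*d) The Jacobians of a $C^1$ map of angle $\theta$ are $\theta$-sectorial. Those of an $m$-cyclically monotone $C^1$ map, $m\ge3$, are $\pi/m$-sectorial.*

*Proof.* a) The matrix $I-P$ is always $\pi/2$-sectorial, so the claim on angle $0$ follows from Birkhoff's theorem. It is $0$-sectorial exactly when $P$ is symmetric, and then the sum in (3) equals $\frac12\sum P_{ij}\langle v_i-v_j,y_i-y_j\rangle$. The set of admissible $P$ shrinks as $\theta$ grows.

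Let $Z$ be the cyclic shift of order $m\ge3$, and let $P=tZ+(1-t)Z^T$ with $t\in[\frac12,1]$. Then $I-P$ is normal, with eigenvalues $1-\cos\omega-i(2t-1)\sin\omega$ for $\omega\in2\pi\mathbb Z/m$. The extreme arguments occur at $\omega=\pm2\pi/m$. Their absolute value increases from $0$ to $\pi/2-\pi/m$ with $t$. Taking $t=1$ proves the last claim.

b) Each claim is immediate from (3). For inversion, use that $P^T$ is admissible together with $P$.

c) Let $A$ be $\theta$-sectorial and put $Q=I-P$. The matrix $C=(\langle Ay_i,y_j\rangle)$ is $\theta$-sectorial. If $0<\theta<\pi/2$, then $C_s+i\cot\theta\,C_a\succeq0$ and $Q_s\pm i\tan\theta\,Q_a\succeq0$. Taking the trace of the product gives $\operatorname{tr}(Q_sC_s)\ge|\operatorname{tr}(Q_aC_a)|$, which implies (3). At the two endpoints, one of $C_a,Q_a$ vanishes and the same conclusion holds.

d) By translation and rescaling, (3) passes to each Jacobian $J$. For $\theta>0$, choose $m,t$ in a) so that the extreme arguments are $\pm(\pi/2-\theta)$. Testing with $y_j=\operatorname{Re}(e^{\pm2\pi ij/m}\xi)$ gives $\operatorname{Re}\big(e^{\pm i(\pi/2-\theta)}\langle J\xi,\xi\rangle\big)\ge0$. The case $\theta=0$ follows by a limit, and the $m$-cyclic case is $t=1$. □

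The next result is not needed for the complexity bounds. It explains the definition by extending Rockafellar's description of cyclically monotone sets [21].

**Proposition 2.4.** *Let $0<\theta<\pi/2$. A finite set $\{(0,0),(y_1,v_1),\dots,(y_m,v_m)\}$ has angle $\theta$ if and only if there are a linear map $Y:\mathbb R^m\to\mathbb E$, a $\theta$-sectorial matrix $A$ and a proper closed convex function $f$ such that $y\in Y(A+\partial f)^{-1}(Y^*v)$ for each pair $(y,v)$ in the set.*

*Proof.* Sufficiency follows from Proposition 2.3. For necessity, consider the cone of dominant matrices and the cone of $(\pi/2-\theta)$-sectorial matrices. The matrix $(m+1)I-\mathbf 1\mathbf 1^T$ is interior to both, so the dual of their intersection is the sum of their duals. By Lemma 2.2, $(\langle v_i,y_j\rangle)=C_1+C_2$ with $C_1$ and $C_2$ in the respective duals.

Testing $C_2$ against the matrices $\operatorname{Re}(e^{\pm i(\pi/2-\theta)}\xi\xi^*)$ shows that $A:=C_2^T$ is $\theta$-sectorial. The pairs $(0,0)$ and $(e_i,C_1^Te_i)$ form a cyclically monotone set, so they lie in some $\partial f$ by [21]. With $Ye_i:=y_i$ we obtain $Y^*v_i\in(A+\partial f)(e_i)$ and $0\in(A+\partial f)(0)$. □

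From now on $T$ is maximal monotone. We use the HPE error criterion for the shifted operator $T-w$.

**Definition 2.5.** Let $\lambda>0$ and $0<\sigma\le\frac12$. A *$(\sigma,\lambda)$-step at $(x,w)$* is a pair $(y,v)\in T$ whose residual $\xi:=\lambda(v-w)+y-x$ satisfies $\|\xi\|\le\sigma\|y-x\|$. The *target* of the step is $y^\circ:=(I+\lambda T)^{-1}(x+\lambda w)$, and its *length* is $\varrho:=\|x-y^\circ\|$.

**Lemma 2.6.** *Every step satisfies $\varrho/2\le\|y-x\|\le2\varrho$. Every $(y,v)\in T$ with $\|\xi\|\le\sigma\varrho/2$ is a step.*

*Proof.* Monotonicity gives $\langle\xi,y-y^\circ\rangle\ge\|y-y^\circ\|^2$, hence $\|y-y^\circ\|\le\|\xi\|$. Both claims follow from the triangle inequality. □

## 3 A fractional hybrid proximal extragradient framework

The framework of this section approximates one proximal step of size about $n^\beta\lambda$ by $O(n)$ steps of size $\lambda$. It also bounds the lengths of these steps.

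Fix $\alpha,\beta\in[1,2]$ and $\delta\in(0,1]$. For real $n\ge1$ put

$$\rho=e^{-1/n},\qquad\gamma=\frac{\delta}{2n},\qquad G(z)=\Big(1-\delta+\frac{\delta}{1-\rho z}\Big)^{\beta}=\sum_{j\ge0}b_jz^j .$$

All powers are principal. The series converges for $|z|<1/\rho$, and $b_0=1$. We also write $G$ for convolution with $(b_j)$.

Let $\ell^2_\gamma$ be the space of sequences $(y_t)_{t\in\mathbb Z}$ with $\|y\|_\gamma^2:=\sum_te^{2\gamma t}\|y_t\|^2<\infty$. For $\omega\in[-\pi,\pi]$ set

$$z=e^{\gamma-i\omega},\qquad\hat y(\omega)=\sum_ty_tz^t,\qquad\nu=(\gamma^2+\omega^2)^{1/2}.$$

In this section $\int$ denotes the mean over $\omega\in[-\pi,\pi]$, so that $\|y\|^2_\gamma=\int\|\hat y\|^2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha,\beta,\delta$, on the constant $c$ below and, later, on $p$. Elementary estimates give

$$|1-z|\asymp|1-\rho z|\asymp\nu,\qquad|G(z)|\asymp\nu^{-\beta},\qquad G(1)\asymp n^\beta.\tag{4}$$

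**Definition 3.1.** The operator $T$ is *of type $(\alpha,\beta)$*, with constants $\delta$ and $c>0$, if for every $n\ge1$ there is a measurable function $M:[-\pi,\pi]\to\mathbb C$ with the following properties:

a) $\inf\operatorname{Re}M>0$, $\ |M|\le\nu^\alpha/c$, and $\operatorname{Re}\big(M\,G(z)\big)\ge c\,\nu^{\alpha-\beta-1}(\gamma+\nu^2)$;

b) whenever $(y^\circ,v^\circ)\in T$, and $y,v$ are finitely supported sequences with $(y^\circ+y_t,v^\circ+v_t)\in T$ for all $t$,

$$\operatorname{Re}\int M\,\langle\hat y,\hat v\rangle\ge0.\tag{5}$$

By truncation, (5) extends to $y,v\in\ell^2_\gamma$. The type and its constants do not change when $T$ is translated or multiplied by a positive number.

**Fractional HPE Framework**

0) Let $(\bar y,\bar v)\in T$, $\Lambda>0$, $n\ge1$, $\sigma\in(0,\frac12]$ and an integer $N\ge1$ be given. Set $\lambda=\Lambda/G(1)$ and $v_{-1}=\bar v$.

1) For $t=0,\dots,N-1$, form

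$$x_t=\bar y-\lambda v_{t-1}-\lambda\sum_{j=1}^tb_jv_{t-j}+\lambda\sum_{j=0}^tb_j\rho^{\,t-j+1}\bar v,\tag{6}$$

and compute a $(\sigma,\lambda)$-step $(y_t,v_t)$ at $(x_t,v_{t-1})$.

**end**

The terms of (6) have distinct roles. First, $-\lambda v_{t-1}$ predicts the effect of the coming step. Second, the middle sum is a damped fractional integral of order $\beta$ of the past residuals. Third, the last sum brings in the initial residual gradually. As in [17], the way in which steps are computed is left to the implementation.

**Theorem 3.2.** *Let $T$ be of type $(\alpha,\beta)$. There is $\sigma_0\in(0,\frac12]$, depending only on $\alpha,\beta,\delta,c$, such that the framework with $\sigma=\sigma_0$ satisfies*

$$\sum_{t<N}\|y_t-x_t\|^2\lesssim n^{1-\alpha-\beta}d^2,\qquad\sum_{t<N}\|y_t-y^\circ\|^2\lesssim n\,d^2,\tag{7}$$

*where $y^\circ=(I+\Lambda T)^{-1}(\bar y)$ and $d=\Lambda\|\bar v\|$.*

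The first estimate plays the role of inequality (20) in [17]. To apply (5), we first need to know that trajectories lie in $\ell^2_\gamma$. Write $\|v\|_{\gamma,k}$ for the norm of the restriction of $v$ to $t\le k$.

**Lemma 3.3.** *Let $T$ be of type $(\alpha,\beta)$ with $(0,0)\in T$. Suppose that $(y_t,v_t)\in T$ for all $t$, and that $\|v\|_{\gamma,k}<\infty$ for all $k$. If $y+Gv\in\ell^2_\gamma$, then $y,v\in\ell^2_\gamma$.*

*Proof.* Put $G_\tau=(1-\tau)I+\tau G$ for $\tau\in[0,1]$. By Definition 3.1(a), $\operatorname{Re}(MG_\tau)$ has a positive lower bound independent of $\tau$. Hence (5) gives a constant $C\ge1$, independent of $\tau$, such that

$$\|v\|_\gamma\le C\|y+G_\tau v\|_\gamma\tag{8}$$

for all graph sequences in $\ell^2_\gamma$.

Call $\tau$ *good* if $\|v\|_{\gamma,k}\le C\|y+G_\tau v\|_{\gamma,k}$ for all $k$ and all graph sequences with $\|v\|_{\gamma,k}<\infty$. Monotonicity shows that $0$ is good.

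Let $g=\sum_{j\geq 0}|b_j|e^{\gamma j}$, which bounds the norm of $G-I$ for every $\|\cdot\|_{\gamma,k}$. If $\tau$ is good and $|\tau'-\tau|\le1/(2Cg)$, the triangle inequality gives the required estimate for $\tau'$ with $2C$ in place of $C$.

To recover $C$, take a sequence with $\|y+G_{\tau'}v\|_{\gamma,k}<\infty$. Redefine it successively for $t>k$ so that $y_t+(G_{\tau'}v)_t=0$. This is possible by Minty's theorem, since $b_0=1$. The estimate with $2C$ places the new sequence in $\ell^2_\gamma$, and (8) then gives the estimate with $C$. So $\tau'$ is good. After finitely many such moves, $1$ is good. □

*Proof of Theorem 3.2.* Replace $T$ by $\lambda T$, so that $\lambda=1$ and $\Lambda=G(1)$. Continue the iteration for $t\ge N$ with exact steps, and set $(y_t,v_t)=(\bar y,\bar v)$ for $t<0$. Let $e_t$ be the residual of step $t$, with $e_t=0$ for $t<0$.

Put $a_t=\min\{1,\rho^{t+1}\}$, $v^\circ=(\bar y-y^\circ)/\Lambda$, $y'=y-y^\circ$ and $v'=v-v^\circ$. Then (6) gives, on all of $\mathbb Z$,

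$$y'+Gv'=(Ga)\bar v+e.\tag{9}$$

Moreover $\hat a=(1-\rho)/((z-1)(1-\rho z))$, so that $|\hat a|\asymp\gamma/\nu^2$. The right side of (9) lies in $\ell^2_\gamma$. By Lemma 3.3, the quantity

$$\mathcal I:=\int\nu^{\alpha-\beta-1}(\gamma+\nu^2)\|\hat v'\|^2$$

is finite.

For $t\geq 0$ we have $y_t-x_t=e_t-(v_t-v_{t-1})$. The error criterion therefore yields

$$\|y_t-x_t\|\le2\|v_t-v_{t-1}\|,\qquad\|e_t\|\le2\sigma\|v_t-v_{t-1}\|.$$

Since $\alpha-\beta\le1$, we have $\int\nu^2\|\hat v'\|^2\lesssim\mathcal I$. Together with (4) and $\alpha\geq1$, this gives

$$\sum_{t\ge0}\|y_t-x_t\|^2\lesssim\mathcal I,\qquad\|e\|_\gamma^2\lesssim\sigma^2\mathcal I,\qquad\int|M|^2\|\hat v'\|^2\lesssim\mathcal I.\tag{10}$$

We also have

$$\int\frac{|MG\hat a|^2}{\gamma\,\nu^{\alpha-\beta-1}}\lesssim\gamma\int\nu^{\alpha-\beta-3}\lesssim\gamma^{\alpha-\beta-1}.$$

Insert (9) into (5) and use the Cauchy–Schwarz inequality:

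$$c\,\mathcal I\le\int|MG\hat a|\,\|\bar v\|\,\|\hat v'\|+\int|M|\,\|\hat e\|\,\|\hat v'\|\lesssim\gamma^{(\alpha-\beta-1)/2}\|\bar v\|\,\mathcal I^{1/2}+\sigma\mathcal I .$$

For small $\sigma$ the last term is absorbed. Since $\|\bar v\|\asymp\gamma^\beta d$, we obtain $\mathcal I\lesssim\gamma^{\alpha+\beta-1}d^2$. With (10), this proves the first estimate in (7).

For the second, $\nu\ge\gamma$ implies $\|Gv'\|_\gamma^2\lesssim\gamma^{-\alpha-\beta}\mathcal I\lesssim d^2/\gamma$. Also

$$\|(Ga)\bar v\|_\gamma^2\lesssim\gamma^2\|\bar v\|^2\int\nu^{-2\beta-4}\lesssim d^2/\gamma,\qquad \|e\|_\gamma^2\lesssim d^2 .$$

Hence (9) gives $\|y'\|_\gamma^2\lesssim nd^2$. □

## 4 Large steps from Taylor models

Let $p\ge2$ be an integer. We consider the inclusion $0\in T(y):=F(y)+B(y)$ under the following assumptions:

**A.1)** $B$ is maximal monotone and is known to the method;

**A.2)** $F:\mathbb E\to\mathbb E$ is monotone, and $D^{p-1}F$ is $L$-Lipschitz in the operator norm;

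**A.3)** $T$ has a zero within distance $R$ of a given point $x_0$, and $L,R>0$ are known.

An *oracle call* at $u$ returns the Taylor polynomial $F_u$ of degree $p-1$. Define

$$\tilde F_u(y)=F_u(y)+2L\|y-u\|^{p-1}(y-u).$$

Taylor's theorem gives $\|F(y)-F_u(y)\|\le L\|y-u\|^p$ and $\|F'(y)-F_u'(y)\|\le L\|y-u\|^{p-1}$. The second bound shows that $\tilde F_u$ is monotone, so the subproblem below has a unique solution. We count oracle calls and assume that these subproblems are solved exactly.

The first procedure is an NPE-type iteration [16, 6] applied to a single proximal subproblem.

**Procedure I** (input $\sigma,\lambda,x,w$)

0) Set $u=x$.

1) Find $y$ and $b\in B(y)$ with $\lambda(\tilde F_u(y)+b-w)+y-x=0$. Set $v=F(y)+b$ and $\xi=\lambda(v-w)+y-x$.

2) If $\|\xi\|\le\sigma\|y-x\|$, return $(y,v)$. Otherwise set $\mu=2\lambda L\|y-u\|^{p-1}$, replace $u$ by $u-\xi/\mu$, and go to step 1.

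**end**

**Lemma 4.1.** *For fixed $\sigma$, Procedure I returns a $(\sigma,\lambda)$-step at $(x,w)$ after $O\big(1+(\lambda L)^{2/(p-1)}\varrho^2\big)$ oracle calls, where $\varrho$ is the length of the step.*

*Proof.* We have $\xi=\lambda(F(y)-\tilde F_u(y))$. Therefore $\|\xi+\mu(y-u)\|\le\frac\mu2\|y-u\|$ and $\|\xi\|\le3\lambda L\|y-u\|^p$.

Suppose that the test fails. Then $\xi\ne0$, so $y\ne u$. Since $\langle\xi,y-y^\circ\rangle\ge0$,

$$\|u-\xi/\mu-y^\circ\|^2\le\|u-y^\circ\|^2+\|\xi/\mu+y-u\|^2-\|y-u\|^2\le\|u-y^\circ\|^2-\tfrac34\|y-u\|^2 .$$

In particular $\varrho>0$. Lemma 2.6 gives $\|\xi\|>\sigma\varrho/2$, so $\|y-u\|^p>\sigma\varrho/(6\lambda L)$. The number of failures is thus $O((\lambda L\varrho^{p-1})^{2/p})$. Finally, $t^{2/p}\le1+t^{2/(p-1)}$ for $t\ge0$. □

Now let $T$ be of type $(\alpha,\beta)$, and set

$$s=s(\alpha,\beta):=\beta+\frac{(p-1)(\alpha+\beta)}2,\qquad K=4^s.\tag{11}$$

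By (7), there is a constant $C_1$ such that, for $N=\lceil C_1n\rceil$, the average of $y_0,\dots,y_{N-1}$ lies within $d/(36K^2)$ of $y^\circ$.

**Procedure II** (input $\Lambda,x,w$)

0) Set $X=\Lambda LR^{p-1}$. If $X\le1$, return the output of Procedure I with input $(\frac12,\Lambda,x,w)$. Otherwise, write $w_u:=w-(u-x)/\Lambda$ for $u\in\mathbb E$.

1) Let $(\bar y,\bar v)$ be the output of Procedure II with input $(\Lambda/K,x,w)$.

2) Run the fractional HPE framework on $T-w_{\bar y}$ from $(\bar y,\bar v-w_{\bar y})$, with parameters $\Lambda$, $n=X^{1/s}$, $\sigma_0$ and $N=\lceil C_1n\rceil$. Compute its steps by Procedure I. Let $u$ be the average of $y_0,\dots,y_{N-1}$.

3) Return the output of Procedure II with input $(\Lambda/K,u,w_u)$.

**end**

**Theorem 4.2.** *Assume A.1–A.3, and let $T$ be of type $(\alpha,\beta)$.*

*a) If the step of size $\Lambda$ at $(x,w)$ has length $\varrho\le R$, then Procedure II returns a $(\frac12,\Lambda)$-step using $O(1+X^{1/s})$ oracle calls.*

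*b) With input $(3R/\varepsilon,x_0,0)$, it returns $v\in T(y)$ with $\|v\|\le\varepsilon$ using $O(1+(LR^p/\varepsilon)^{1/s})$ oracle calls.*

*Proof.* a) We argue by induction on the depth of the recursion. For $X\le1$ use Lemma 4.1. Let $X>1$, let $y^\circ$ be the target, and put $A(y)=\Lambda(T(y)-w)+y-x$.

Take any $u$ with $\|u-y^\circ\|\le R$. The step of size $\Lambda/K$ at $(u,w_u)$ has target $(I+A/(K-1))^{-1}(u)$. Since $0\in A(y^\circ)$, firm nonexpansiveness shows that its length is at most $\|u-y^\circ\|$. By induction and Lemma 2.6, the recursive call returns a pair $(y,v)$ with $\|y-u\|\le2\|u-y^\circ\|$. The identity

$$\Lambda(v-w)+y-x=K\Big[\frac\Lambda K(v-w_u)+y-u\Big]-(K-1)(y-u)$$

then gives

$$\|\Lambda(v-w)+y-x\|\le3K\|u-y^\circ\|.\tag{12}$$

For $u=x$, this shows that $d=\Lambda\|\bar v-w_{\bar y}\|\le3K\varrho$. The point approximated in step 2 solves $\bar y\in y+\Lambda(T(y)-w_{\bar y})$, so it is $y^\circ$. The average therefore satisfies $\|u-y^\circ\|\le\varrho/(12K)$. By (12), the output of step 3 has residual at most $\varrho/4$. By Lemma 2.6, it is a $(\frac12,\Lambda)$-step.

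By Lemmas 2.6 and 4.1 and the first estimate in (7), the number of calls in step 2 is

$$\lesssim N+(\lambda L)^{2/(p-1)}\,n^{1-\alpha-\beta}R^2\lesssim n+(Xn^{-\beta})^{2/(p-1)}\,n^{1-\alpha-\beta}=2n.$$

The total cost thus obeys $W(X)\le2W(X/K)+O(X^{1/s})$. Since $K^{1/s}=4$, we get $W(X)=O(1+X^{1/s})$.

b) By A.3 and firm nonexpansiveness, $\varrho\le R$. Hence $\Lambda\|v\|\le\frac32\|y-x_0\|\le3R$. □

## 5 Application I: Operators of angle θ

In (11), the exponent $\beta$ measures the momentum, and $\alpha+\beta$ measures how short the steps are. For operators of angle $\theta$, we can take the momentum $\beta=2-2\theta/\pi$ and still have $\alpha+\beta=3$. The steps then have root mean square length $O(dn^{-3/2})$ for every $\theta$.

**Proposition 5.1.** *Let $T$ be maximal monotone of angle $\theta$, and let $\beta=2-2\theta/\pi$. Then $T$ is of type $(3-\beta,\beta)$, with $\delta=1$ and an absolute constant $c$.*

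*Proof.* Put $q=e^{-\gamma}$ and $\zeta=e^{-i\omega}$. Since $\delta=1$, we have $G(z)=(1-q\zeta)^{-\beta}$. Choose

$$M=m(\zeta):=(1-q\zeta)(1-q/\zeta)^{2-\beta}=\sum_{j\le1}m_j\zeta^j.\tag{13}$$

On the unit circle, $1-q\zeta$ and $1-q/\zeta$ are conjugate and have positive real part. Hence

$$M=|1-q\zeta|^2(1-q/\zeta)^{1-\beta},\qquad MG(z)=|1-q\zeta|^{2-2\beta}(1-q/\zeta).$$

The first identity gives $\inf\operatorname{Re}M>0$, $|M|\asymp\nu^{3-\beta}$, and

$$|\arg M|\le(\beta-1)\pi/2=\pi/2-\theta.\tag{14}$$

Since $1-q\cos\omega\asymp\gamma+\nu^2$, the second gives $\operatorname{Re}(MG)\asymp\nu^{2-2\beta}(\gamma+\nu^2)$. This proves Definition 3.1(a).

By Parseval's identity, the left side of (5) equals $\sum_{t,l}Q_{tl}\langle v_t,y_l\rangle$, where $Q_{tl}=e^{\gamma(t+l)}m_{t-l}$. By (14), every finite principal section of $Q$ is $(\pi/2-\theta)$-sectorial.

It remains to check dominance. Write $(1-u)^{2-\beta}=\sum_jc_ju^j$. Since $0\le2-\beta\le1$, we have $c_j\le c_{j+1}\le0$ for $j\ge1$. Therefore

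$$m_1=-q<0,\qquad m_{-j}=q^j(c_j-q^2c_{j+1})\le0\quad(j\ge1).$$

The full row sums of $Q$ are $e^{2\gamma t}m(q)\ge0$, and the full column sums are $e^{2\gamma l}m(1/q)=0$. Both series converge absolutely. Deleting nonpositive entries can only increase these sums, so every finite principal section is dominant. Lemma 2.2, applied to the translated operator, proves (5). □

For $\theta=0$, the multiplier (13) combines the two subgradient inequalities used in the A-HPE analysis. For $\theta=\pi/2$ it uses monotonicity between consecutive iterates. At intermediate angles it involves all pairs of iterates.

**Theorem 5.2.** *Assume A.1–A.3, and let $F+B$ have a known angle $\theta\in[0,\pi/2]$. Then Procedure II finds $v\in(F+B)(y)$ with $\|v\|\le\varepsilon$ in*

$$O\Big(1+(LR^p/\varepsilon)^{1/s_\theta}\Big),\qquad s_\theta=\frac{3p+1}2-\frac{2\theta}\pi,$$

*oracle calls. The constant depends only on $p$ and $\theta$.*

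*Proof.* Combine Proposition 5.1 with Theorem 4.2, noting that $s(3-\beta,\beta)=\beta+3(p-1)/2=s_\theta$. □

## 6 Application II: Sectorial Jacobians

We now replace the global inequalities (3) by a condition on the Jacobian at each point. For $0<\theta<\pi/2$ and $0<\chi<\pi/2$, define

$$\varphi(\chi)=\arctan\frac{\tanh(\chi\cot\theta)}{\tan\chi},\qquad\tilde s_\theta=p+\frac1\pi\sup_{0<\chi<\pi/2}\big[(p-1)\chi+(p+1)\varphi(\chi)\big].$$

**Theorem 6.1.** *Assume A.1–A.3, with $B=\partial h$ for a proper closed convex function $h$. Suppose that $F'(y)$ is $\theta$-sectorial for all $y$, for a known $\theta\in(0,\pi/2)$.*

*a) For every $0<s<\tilde s_\theta$, a pair $v\in(F+B)(y)$ with $\|v\|\le\varepsilon$ can be found in $O(1+(LR^p/\varepsilon)^{1/s})$ oracle calls. The constant depends only on $p,\theta,s$.*

*b) We have $\tilde s_\theta\ge(3p+1)/2-(p+1)\theta/\pi$. If $\tan\theta<\pi/\ln p$, then $\tilde s_\theta>(3p-1)/2$.*

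The proof extends a trajectory to a half-plane and integrates (2) over it. Fix $\chi\in(0,\pi/2)$ and $0<\gamma\le\frac12$, and write

$$a=\cot\theta,\qquad\kappa=\chi/\pi,\qquad\alpha=1+2\kappa,\qquad\varphi=\varphi(\chi).$$

For $\omega\in\mathbb R$ define $\nu=(\gamma^2+\omega^2)^{1/2}$ as before, and

$$b=(\nu^2+\gamma^2a^2)^{1/2},\qquad A=-\kappa\Big(1+\frac{ia\omega}b\Big),$$

$$m(\omega)=\frac{\alpha\,\Gamma(-\alpha)}{\pi\,\Gamma(\alpha)}\,(2b)^\alpha\,|\Gamma(1-A)|^2\,\sin\Big(\chi+\frac{i\chi a\omega}b\Big).$$

Since $1<\alpha<2$, we have $\Gamma(-\alpha)>0$. Therefore, with constants depending only on $\theta$ and $\chi$,

$$|m|\asymp\nu^\alpha,\qquad\arg m=\arctan\frac{\tanh(\chi a\omega/b)}{\tan\chi}\in[-\varphi,\varphi].\tag{15}$$

Also $\arg m\to\varphi$ as $\omega/\gamma\to\infty$. We write $mW$ for the result of applying the Fourier multiplier $m$ to $W$.

**Lemma 6.2.** *Let $H:\mathbb E\to\mathbb E$ be $C^1$ and Lipschitz, with $H(0)=0$ and $\theta$-sectorial Jacobians. Put $H^\gamma(W)(\tau)=e^{\gamma\tau}H(e^{-\gamma\tau}W(\tau))$. Then $\langle H^\gamma(W),mW\rangle_{L^2}\ge0$ for every $W:\mathbb R\to\mathbb E$ with smooth, compactly supported Fourier transform.*

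*Proof.* For $\eta>0$, consider the equation

$$\partial_\tau\big[e^{2\gamma\tau}\eta^{-2\kappa}(U_\tau+aU_\eta)\big]+\partial_\eta\big[e^{2\gamma\tau}\eta^{-2\kappa}(U_\eta-aU_\tau)\big]=0.\tag{16}$$

For $U=e^{(i\omega-\gamma)\tau}u(\eta)$ it becomes

$$u''+\Big(2\gamma a-\frac{2\kappa}\eta\Big)u'+\Big(\frac{2\kappa a(i\omega-\gamma)}\eta-\nu^2\Big)u=0 .$$

The substitution $u=e^{-(\gamma a+b)\eta}g(r)$, $r=2b\eta$, turns this into Kummer's equation $rg''+(-2\kappa-r)g'-Ag=0$. Take $g$ to be Tricomi's solution, which is asymptotic to $r^{-A}$ at infinity. By the connection formula [20, (13.2.42)],

$$g(r)=\frac{\Gamma(\alpha)}{\Gamma(A+\alpha)}\,{}_1F_1(A;-2\kappa;r)+\frac{\Gamma(-\alpha)}{\Gamma(A)}\,r^\alpha\,{}_1F_1(A+\alpha;1+\alpha;r).$$

Let $u_\omega$ be the resulting solution, normalized by $u_\omega(0)=1$. It has the termwise differentiable expansion

$$u_\omega=1+a(i\omega-\gamma)\eta+u_1\eta^\alpha+O(\eta^2),\qquad u_1=(2b)^\alpha\frac{\Gamma(-\alpha)\Gamma(A+\alpha)}{\Gamma(\alpha)\Gamma(A)}.$$

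Now $A+\alpha=\overline{1-A}$ and $1/\Gamma(A)=\Gamma(1-A)\sin(\pi A)/\pi$. Hence, as $\eta\to0$,

$$-\eta^{-2\kappa}\big(u_\omega'-a(i\omega-\gamma)u_\omega\big)\longrightarrow-\alpha u_1=m(\omega).\tag{17}$$

This limit, and the exponential decay of $u_\omega$ and its derivatives at infinity, are uniform for $\omega$ in compact sets.

Define

$$U(\tau,\eta)=\frac1{2\pi}\int_{\mathbb R}\hat W(\omega)\,e^{(i\omega-\gamma)\tau}u_\omega(\eta)\,d\omega,\qquad V=H(U).$$

The function $U$ is real because $u_{-\omega}=\overline{u_\omega}$, and it solves (16). By (2),

$$\langle V_\tau,U_\tau+aU_\eta\rangle+\langle V_\eta,U_\eta-aU_\tau\rangle\ge0 .$$Multiply by $e^{2\gamma\tau}\eta^{-2\kappa}$ and integrate over $\eta>\eta_0>0$. On this region $e^{\gamma\tau}U$ has two square-integrable derivatives and $e^{\gamma\tau}V$ has one, and both functions are square-integrable. We may therefore integrate by parts. By (16), only the boundary term remains:

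$$\int_{\mathbb R}e^{2\gamma\tau}\big\langle V,\,-\eta_0^{-2\kappa}(U_\eta-aU_\tau)\big\rangle\big|_{\eta=\eta_0}\,d\tau\ge0 .$$

Let $\eta_0\to0$, and use (17) and Plancherel's theorem. □

**Proposition 6.3.** *The operator $F+\partial h$ of Theorem 6.1 is of type $(\alpha,\beta)$ whenever $1\le\beta<1+2\varphi/\pi$. The constants depend only on $\theta,\chi,\beta$.*

*Proof.* We first pass from functions to sequences. Let $H$ be as in Lemma 6.2, and put $\tilde m=m/(1+m)$. Then $|\tilde m|\le1$ and $|\arg\tilde m|\le\varphi$.

Given $Y$ with smooth, compactly supported Fourier transform, let $W=(1+m)^{-1}Y$. Then $Y-W=mW=\tilde mY$. Since $H^\gamma$ is monotone,

$$\langle H^\gamma(Y),\tilde mY\rangle\ge\langle H^\gamma(W),mW\rangle\ge0 .$$

By density, the left side is nonnegative for all $Y\in L^2$.

For a finitely supported sequence $y$, take $Y(\tau)=e^{\gamma\tau}y_{\lfloor\tau\rfloor}$. Its Fourier transform is $\hat y(\omega)(z-1)/(\gamma-i\omega)$. The function $H^\gamma(Y)$ has the same form, with $v_t=H(y_t)$ in place of $y_t$. Periodizing in $\omega$ proves (5) for $H$, with

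$$M(\omega)=e^{-\gamma}|1-z|^2\sum_{j\in\mathbb Z}\frac{\tilde m(\omega+2\pi j)}{\gamma^2+(\omega+2\pi j)^2}.$$

Inequality (5) is additive in the operator, and it depends continuously on finitely many points of the graph. It therefore suffices to approximate the graphs of $F$ and $\partial h$ by those of $C^1$ Lipschitz maps with $\theta$-sectorial Jacobians.

- For $F$, use $F\circ(I+tF)^{-1}$ with $t\downarrow0$. Its Jacobians $J(I+tJ)^{-1}$ are $\theta$-sectorial, because $\langle J\xi,\xi+tJ\xi\rangle=\langle J\xi,\xi\rangle+t\|J\xi\|^2$.
- For $\partial h$, use the gradients of mollified Moreau envelopes.

This proves Definition 3.1(b).

We turn to the bounds on $M$. On $[-\pi,\pi]$, the factor $e^{-\gamma}|1-z|^2=4\sinh^2\frac\gamma2+4\sin^2\frac\omega2$ is comparable to $\nu^2$ and equals $\nu^2(1+O(\nu^2))$. All terms of the series have argument in $[-\varphi,\varphi]$, and those with $j\ne0$ have a bounded sum. Consequently

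$$|\arg M|\le\varphi,\qquad|M|\asymp\nu^\alpha,\qquad M=m+O(\nu^2),\tag{18}$$

with constants depending only on $\theta,\chi$.

Choose $\psi_0>0$ so small that

$$\varphi+2\psi_0<\pi/2,\qquad\varphi-\psi_0-\beta\pi/2>-\pi/2 .$$

By (15), (18) and $\alpha<2$, there is $\omega_0>0$ such that $\arg M\ge\varphi-\psi_0$ whenever $\gamma/\omega_0\le\omega\le\omega_0$. Set $\delta=\min\{1,\omega_0\tan\psi_0/5\}$.

By conjugate symmetry we may assume $0\le\omega\le\pi$. Let $\phi=1-\delta+\delta/(1-\rho z)$, and write $\arg\phi=-\psi$ with $0\le\psi<\pi/2$. We have $|\rho z|\le1-1/(4n)$ and $|1-\rho z|^2\ge4|\rho z|\omega^2/\pi^2$. Also $\operatorname{Re}\phi\ge\frac12$ and $\operatorname{Re}\phi\ge\delta\operatorname{Re}(1-\rho z)^{-1}$. These bounds give

$$\tan\psi\le\min\{5\delta/\omega,\ 4n\omega\}\le5\delta\min\{1/\omega,\ \omega/\gamma\}.$$

If $\psi\le\psi_0$, then $|\arg(MG)|\le\varphi+2\psi_0$. If $\psi>\psi_0$, then $\gamma/\omega_0\le\omega\le\omega_0$, and so

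$$\varphi-\psi_0-\beta\pi/2\le\arg(MG)\le\varphi .$$

In both cases the argument stays away from $\pm\pi/2$. Hence $\operatorname{Re}(MG)\gtrsim\nu^{\alpha-\beta}\gtrsim\nu^{\alpha-\beta-1}(\gamma+\nu^2)$, which completes Definition 3.1(a). □

*Proof of Theorem 6.1.* As $\beta\uparrow1+2\varphi/\pi$, the exponent (11) tends to $p+[(p-1)\chi+(p+1)\varphi]/\pi$. So a) follows from Proposition 6.3 and Theorem 4.2.

As $\chi\to0$ we have $\varphi\to\pi/2-\theta$, which gives the first claim in b). For $\chi=\pi/2-t$, the same expression equals

$$\frac{3p-1}2+\frac t\pi\Big[(p+1)\tanh\frac{\pi\cot\theta}2-(p-1)\Big]+O(t^2).$$

The bracket is positive exactly when $e^{\pi\cot\theta}>p$. □

For $p=2$, the condition in b) covers all angles up to $77.5^\circ$. Taking $\theta=\pi/3$ and $\chi=0.8$ gives $\tilde s_\theta>2.63$. By Proposition 2.3(d), the rate $O(k^{-2.63})$ thus holds for every 3-cyclically monotone $F$ with Lipschitz Jacobian, with or without a convex constraint.

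## 7 Lower bound

The hard operator hides a fractional difference operator behind a threshold in each coordinate. We make it smooth by convolution, a device used for convex functions in [1]. We then apply the resisting-oracle argument of [18].

**Theorem 7.1.** *Let $p\ge2$, $\theta\in[0,\pi/2]$, $L,R>0$ and $\dim\mathbb E\ge2k+2$. Consider a deterministic method that makes $k$ queries, each returning all derivatives of $F$ at a point, and then outputs $y$. There is a $C^\infty$ map $F$ of angle $\theta$, satisfying A.2 and A.3 with $B=0$, such that*

$$\|F(y)\|\ge c_p\,LR^p\,(k+1)^{-s_\theta},$$

*where $c_p>0$ depends only on $p$.*

Put $N=k+1$, $\beta=2-2\theta/\pi$ and $f=N^{2-\beta}\ge1$. On $\mathbb R^N$, let $(Sx)_j=x_{j+1}$, with $x_{N+1}=0$, and let $\Delta=I-S$. Real powers of $\Delta$ are defined by the binomial series in the nilpotent matrix $S$. Define

$$\Phi=\big(\Delta^{2-\beta}+\partial\|\cdot\|_1\big)^{-1},\qquad H_0(x)=\Delta^T\Phi(\Delta x)-fe_1 .$$

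The matrix $\Delta^{2-\beta}=\sum_jc_jS^j$ is upper triangular with unit diagonal. So $w=\Phi(u)$ is uniquely determined, for every $u$, by the backward recursion

$$w_j=\operatorname{soft}\Big(u_j-\sum_{i>j}c_{i-j}w_i\Big),\qquad\operatorname{soft}(t)=\operatorname{sign}(t)\max\{|t|-1,0\}.\tag{19}$$

Fix a smooth even function $\psi$, supported in $|t|\le1/(4(p-1))$, with $\int\psi^2=1$. Let $\xi=\xi^1+\dots+\xi^{p-1}$, where all coordinates of all the $\xi^i$ are independent with density $\psi^2$. Then $\|\xi\|_\infty\le\frac14$. Set

$$H(x)=\mathsf E\,H_0(x+\xi).$$

Let $\Pi_t$ be the projection onto the first $t$ coordinates.

**Lemma 7.2.** *The following statements hold:*

*a) $H$ is $C^\infty$ and has angle $\theta$. Its derivative $D^{p-1}H$ is $L_p$-Lipschitz, where $L_p$ depends only on $p$.*

*b) $H$ has a zero of norm at most $4N^{3/2}$.*

*c) If $1\le t\le N$ and $x_j=0$ for all $j\ge t$, then $H=\Pi_t\circ H\circ\Pi_t$ in a neighborhood of $x$, and $\|H(x)\|\ge N^{3/2-\beta}$.*

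*Proof.* a) The matrix $\Delta^{2-\beta}$ is a Toeplitz section with symbol $(1-\zeta)^{2-\beta}$, $|\zeta|=1$. The argument of this symbol is at most $(2-\beta)\pi/2=\theta$ in absolute value, so the matrix is $\theta$-sectorial. By Proposition 2.3, the maps $\Phi$, $H_0$ and $H$ have angle $\theta$.

For $\zeta\neq1$ we have $\cos\arg(1-\zeta)=|1-\zeta|/2$. Since $0\le2-\beta\le1$, this gives

$$\operatorname{Re}(1-\zeta)^{2-\beta}\ge\tfrac12|1-\zeta|^{3-\beta}\ge\tfrac14|1-\zeta|^2 .$$

For $w=\Phi(\Delta x)-\Phi(\Delta x')$, it follows that

$$\langle H_0(x)-H_0(x'),x-x'\rangle\ge\langle\Delta^{2-\beta}w,w\rangle\ge\tfrac14\|\Delta^Tw\|^2=\tfrac14\|H_0(x)-H_0(x')\|^2 .$$

Thus $H_0$ is $4$-Lipschitz, and its mollification $H$ is $C^\infty$. Putting one derivative on each of the $p-1$ densities gives

$$D^{p-1}H(x)[h^1,\dots,h^{p-1}]=\mathsf E\Big[H_0(x+\xi)\prod_iZ_i\Big],\qquad Z_i=-2\sum_jh^i_j\frac{\psi'(\xi^i_j)}{\psi(\xi^i_j)}.$$

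The $Z_i$ are independent. Each is a sum of independent centered terms, so $\mathsf EZ_i^2=4\|\psi'\|_{L^2}^2\|h^i\|^2$. We may therefore take $L_p=4(2\|\psi'\|_{L^2})^{p-1}$.

b) Let $x^*=\Delta^{-1}\mathbf 1+f\Delta^{1-\beta}\mathbf 1$ and $w=f\mathbf 1+\Delta^{\beta-1}\xi$. The coefficients of $(1-\zeta)^{\beta-1}$ have absolute sum at most $2$, so all coordinates of $w$ are positive. Moreover $\Delta(x^*+\xi)=\Delta^{2-\beta}w+\mathbf 1$. Hence $\Phi(\Delta(x^*+\xi))=w$.

Since $\Delta^T\mathbf 1=e_1$ and $\mathsf E\xi=0$, we get $H(x^*)=0$. Finally,

$$0\le x_j^*=(N-j+1)+f\prod_{i=1}^{N-j}\Big(1+\frac{\beta-1}i\Big)\le N+efN^{\beta-1}\le4N.$$

c) Let $\|x'-x\|_\infty\le\frac14$ and $w=\Phi(\Delta(x'+\xi))$. For $j\ge t$ we have $|(\Delta(x'+\xi))_j|\le1$, so (19) gives $w_j=0$. The remaining $w_j$ depend on $x'$ only through $x'_1,\dots,x'_t$, and $\Delta^Tw$ is supported on the first $t$ coordinates. This proves the first claim.

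For the second, $\langle H_0(x+\xi),\mathbf 1\rangle=w_N-f=-f$. Thus $\|H(x)\|\ge f/\sqrt N$. □

*Proof of Theorem 7.1.* Assume $x_0=0$, and set $\tau=R/(4N^{3/2})$. For a linear map $U:\mathbb R^N\to\mathbb E$ with orthonormal columns $u_1,\dots,u_N$, define

$$F(x)=\frac{L\tau^p}{L_p}\,U\,H(U^*x/\tau).$$

By Lemma 7.2(a,b) and Proposition 2.3(b), this map has angle $\theta$ and satisfies A.2 and A.3.

Denote the queries by $x^1,\dots,x^k$ and the output by $x^N$. Once $x^t$ is known, choose a unit vector $u_t$ orthogonal to $x^1,\dots,x^t$ and to $u_1,\dots,u_{t-1}$. This is possible because $\dim\mathbb E\ge2N$.

With these choices, $(U^*x^t)_j=0$ for all $j\ge t$. By Lemma 7.2(c), the values of $F$ near $x^t$ depend only on $u_1,\dots,u_t$. The answers to the queries are therefore consistent with all later choices. At the output,

$$\|F(x^N)\|\ge\frac{L\tau^p}{L_p}N^{3/2-\beta}=\frac{LR^p}{4^pL_p}\,N^{-s_\theta}.\qquad\square$$

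Theorems 5.2 and 7.1 together prove (1). By Proposition 2.3, the hard maps have $\theta$-sectorial Jacobians, and they are $m$-cyclically monotone when $\theta=\pi/m$.

## 8 Concluding remarks

The extra power of $k$ that convex minimization enjoys over monotone inclusion can be obtained in part without an objective function. On the scale of Definition 2.1, exactly the fraction $1-2\theta/\pi$ of it survives, at every order $p\ge2$.

Three limitations remain.

First, we have not determined the optimal exponent under the pointwise sector condition. Our results place it between $\tilde s_\theta$ and $s_\theta$. For second-order methods and 3-cyclically monotone maps, it lies between $2.63$ and $17/6$. For linear maps, $m$-cyclic monotonicity is equivalent to being $\pi/m$-sectorial [4], and hence to having angle $\pi/m$. Any difference between these classes is therefore a nonlinear effect. We also do not know whether the condition $\tan\theta<\pi/\ln p$ is necessary for an improvement over the monotone rate.

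Second, the bounds concern oracle calls. Unlike the A-NPE method, Procedure I asks for exact solutions of subproblems with a nonlinear regularization term. The framework also stores its past residuals.

Third, the method needs $L$, $R$ and $\theta$ as inputs, and the lower bound is proved only for deterministic methods.
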